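# Non-Gaussian Component Analysis for Every Finite-Variance Scalar Signal: A Log-Density-Gradient Algorithm and a Nearly Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian component analysis (NGCA) looks for the directions in which high-dimensional data are not Gaussian. We ask how many samples an efficient method needs when there is one such direction and its distribution $\mu$ is arbitrary, apart from a bounded second moment. Our answer is an explicit number $N_\mu(d)$, where $d$ is the dimension. It is computed from the log-density gradient of the signal under added Gaussian noise. We give a polynomial-time algorithm that does not know $\mu$ and recovers the direction from $N_\mu(d)$ samples. With fewer samples, we prove that every estimator of low coordinate degree fails once a small fraction of the samples is replaced by pure noise, a change that the algorithm tolerates. Both statements allow factors polylogarithmic in $nd$, in the sample size $n$ and in the argument $d$. They concern whitened data, and extend to an unknown covariance matrix when the standardized signal has fourth moment at most $d$.

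## 1 Introduction

Linear dimension reduction needs a criterion for the directions worth keeping. Since projection pursuit (Friedman and Tukey, 1974), a standard criterion has been non-Gaussianity. Non-Gaussian component analysis (NGCA) turns it into an estimation problem: a signal of unspecified distribution is hidden among Gaussian coordinates, and its directions are to be found (Blanchard et al., 2006).

Because the signal distribution is unknown, it is hard to choose a measure of non-Gaussianity in advance. Sasaki et al. (2016) avoided this choice by estimating the log-density gradient, in a method called least-squares NGCA (LSNGCA). In their experiments, accuracy depends strongly on the signal distribution and on the Gaussian noise added to it. Their theory keeps the dimension fixed and does not describe this dependence. Later high-dimensional theory is mostly organized around the first moment in which the signal differs from a Gaussian. That works for fixed light-tailed signals, but not in general.

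In this paper, we treat every scalar signal with bounded second moment. It may be singular or heavy-tailed, and it may depend on the dimension $d$. We follow the nonzero eigenvalue of the LSNGCA matrix while Gaussian noise of variance between $1$ and about $\sqrt d$ is added to the signal. This curve defines a number $N_\mu(d)$. Up to polylogarithmic factors in the sample size and in $d$, we prove three statements.

- A single polynomial-time algorithm recovers the direction from $N_\mu(d)$ whitened samples, without knowing $\mu$.
- With fewer samples, no sum of functions of a few samples each correlates with the direction, even if $\mu$ is known. This bound assumes that a small fraction of the samples is pure noise.
- An unknown covariance matrix costs nothing more, provided that the standardized signal has fourth moment at most $d$.

The main technical difficulty is that the bottleneck need not be the start of the search. Non-Gaussianity can be easy to detect while the estimate stalls at a correlation that is a small power of $d$. Lower bounds derived from testing miss this, so we bound estimation directly.

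Section 2 states the problem and reviews earlier results. Section 3 defines $N_\mu(d)$ and the algorithm, and Section 4 gives the theorems. Section 5 works out examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Review of Existing Results

We first fix the model, and then describe the closest earlier work.

### 2.1 Problem Setting

Let $d\ge4$. We observe $n$ independent samples of
$$x=sv+z,\qquad s\sim\mu,\qquad z\sim N(0,I_d-vv^\top),\tag{1}$$
where $s$ and $z$ are independent and $v\in\mathbb R^d$ is an unknown unit vector. This is the whitened NGCA model with one non-Gaussian component. Whitening gives $Es^2=1$, but we assume only that $Es^2\le4$. The *overlap* of a unit vector $u$ is $\langle u,v\rangle^2$, and the goal is an overlap close to one.

Let $\gamma=N(0,1)$. For $0\le\eta\le1/2$, put
$$\mu^\eta=(1-\eta)\mu+\eta\gamma .$$
Using $\mu^\eta$ in (1) means that each sample is pure noise with probability $\eta$. Standardized Laplace and Student distributions already have this form for some $\eta>0$.

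### 2.2 Index Functions and Log-Density Gradients

Blanchard et al. (2006) use Stein's identity to turn index functions into vectors in the target space. Kawanabe et al. (2007) and Diederichs et al. (2010) adapt these functions to the current estimate. LSNGCA instead estimates
$$E\big[(\nabla\log p(x)+x)(\nabla\log p(x)+x)^\top\big],\tag{2}$$
which is a multiple of $vv^\top$ under (1) when it exists. Sasaki et al. (2016) prove root-$n$ convergence to the subspace determined by a fixed basis. Tan and Vershynin (2018) and Goyal and Shetty (2019) give guarantees polynomial in $d$ under moment-gap and tail conditions.

### 2.3 Moment Methods and Computational Lower Bounds

Suppose that $\ell$ is the order of the first non-Gaussian moment. Lower bounds in terms of $\ell$ are known for statistical queries (Diakonikolas et al., 2017, 2023) and for sum-of-squares relaxations (Diakonikolas et al., 2024). Under regularity conditions on $\mu$, Dudeja and Hsu (2024) give a spectral estimator and a low-degree bound at the scale $d^{\ell/2}$. Matching results are also known for sparse signals (Mao and Wein, 2021) and for independent component analysis with nonzero excess kurtosis (Auddy and Yuan, 2023).

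For the related regression models, Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) allow a general link that depends on $d$. Their lower bounds concern detection. The latter paper leaves a factor of up to $\sqrt d$ between its sample bounds.

Low-degree bounds for estimation were introduced by Schramm and Wein (2022) and sharpened by Sohn and Wein (2025). In the spiked Wigner model they match approximate message passing (Fu et al., 2026). We use the wider class of functions of low coordinate degree, studied for testing by Brennan et al. (2021) and Kunisky (2024).

## 3 Annealed Least-Squares NGCA

This section introduces the quantity $N_\mu(d)$ and an algorithm that attains it.

### 3.1 Log-Density Gradients under Noise

For $0<q\le1/2$, let
$$y=\sqrt q\,s+\sqrt{1-q}\,\xi,$$
where $\xi\sim\gamma$ is independent of $s$. Let $p_q$ be the density of $y$, which exists for every $\mu$. Define
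$$\nu_q(y)=(\log p_q)'(y)+y,\qquad \Gamma_\mu(q,\lambda)=E\min\{\nu_q(y)^2,\lambda\}.$$
Without the truncation at $\lambda$, this is the nonzero eigenvalue of (2) for the noisy signal. For real $d\ge4$, set
$$\boxed{\;N_\mu(d)=\sup_{d^{-1/2}\le q\le1/2}\ \frac{dq^2}{\Gamma_\mu(q,dq^2)}\;}\tag{3}$$

The following heuristic motivates (3). Projecting the data on a vector of overlap $q$ produces $y$. Regressing the data on $y$ then gives a vector with squared signal about $n\Gamma_\mu/q$ and squared noise about $d$. The overlap therefore grows when $n\Gamma_\mu>dq^2$. Such recursions are familiar in statistical physics (Reimann and Van den Broeck, 1996; Barbier et al., 2019). The truncation discounts events too rare to be sampled. The endpoint $d^{-1/2}$ is the overlap that the initialization will supply.

### 3.2 The Algorithm

We use Gaussian cloning (Brennan et al., 2018). To split a sample $x$ into $j$ copies, draw independent $g_1,\dots,g_j\sim N(0,I_d)$ and put
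$$x^{(k)}=\frac{x}{\sqrt j}+g_k-\frac1j\sum_{l=1}^jg_l .$$
Then $x^{(k)}=\tau_kv+z^{(k)}$, where the $z^{(k)}$ are independent $N(0,I_d-vv^\top)$ vectors, independent of $(s,\tau_1,\dots,\tau_j)$. The variables $\tau_k-s/\sqrt j$ are Gaussian with pairwise covariance $-1/j$. Wick's formula gives
$$E[\tau_1\cdots\tau_j\mid s]=j^{-j/2}H_j(s),\tag{4}$$
where $H_j$ is the monic Hermite polynomial for $\gamma$.

Given a batch of samples and weights $\psi_i$ computed from copies $2,\dots,j$, define
$$\hat\beta=\frac{\sum_i\psi_i\,x_i^{(1)}}{(\sum_i\psi_i^2)^{1/2}}=av+g,\qquad g\perp v.\tag{5}$$
We discard $\hat\beta$ if all weights vanish. Otherwise $g\sim N(0,I_d-vv^\top)$, whatever the weights are.

For $j=2$, we have $E[x^{(1)}\mid x^{(2)}]=\nabla\log p(x^{(2)})+x^{(2)}$, where $p$ is the density of a copy. This is the identity behind denoising score matching (Vincent, 2011). Thus (5) is, up to scale, a least-squares fit of the LSNGCA vector with one basis function, and $\|\hat\beta\|^2$ is the decrease in the squared residual.

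For initialization we use partial traces, as in Hopkins et al. (2016) and Damian et al. (2024). With $r=\lfloor(j-1)/2\rfloor$, the weight is
$$\psi=\prod_{k=1}^{r}\frac{\langle x^{(2k)},x^{(2k+1)}\rangle}{\sqrt d}\times\begin{cases}1,&j\text{ odd},\\ \langle u,x^{(j)}\rangle,&j\text{ even}.\end{cases}\tag{6}$$

Let $L=\lceil C_0\log(nd)\rceil$, where $C_0$ is a large absolute constant. Figure 1 gives the algorithm.

> **Input:** Samples $x_1,\dots,x_n$.
>
> **Step 1.** Put the first $\lceil n/2\rceil$ samples, normalized to unit length, in a list $\mathcal U$. Split the others into batches of size $b=\lfloor n/L^4\rfloor$.
>
> **Step 2.** Run $L$ trials, each on $L$ new batches. In a trial, for each $j\le L$ and each coordinate vector as the starting $u$, update $u\leftarrow\hat\beta/\|\hat\beta\|$ once per batch with the weights (6). Add all starting points and iterates to $\mathcal U$.
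>
> **Step 3.** Repeat $L$ times, each time on a new batch split into two copies. Draw $n$ centers $c$ uniformly from $[-6L,6L]$, and form the basis functions
> $$\psi_c(t)=e^{-(t-c)^2/2},\qquad \psi_\infty(t)=t\,\mathbf 1\{|t|>3L\}.$$
> For each $u\in\mathcal U$ and each basis function $\psi$, compute (5) with weights $\psi(\langle u,x_i^{(2)}\rangle)$. Replace $\mathcal U$ by the longest $\hat\beta$, normalized.
>
> **Output:** The remaining vector $\hat v$.

**Figure 1:** The annealed LSNGCA algorithm.

## 4 Theoretical Analysis

The results are non-asymptotic, so $\mu$ may depend on $d$.

**Theorem 1.** *Let $E_\mu s^2\le4$ and $0\le\eta\le1/2$. Let the data follow (1) with signal distribution $\mu^\eta$ and any unit vector $v$. Suppose that*
$$\Lambda\ge L^{100},\qquad n\ge\Lambda\,N_\mu(\Lambda d).$$
*Then, with probability at least $1-n^{-2}$,*
$$1-\langle\hat v,v\rangle^2\le\Lambda^{-1/2}.$$
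*The algorithm takes $O(n^3d)$ real operations and does not use $\mu$, $\eta$ or $\Lambda$.*

A matrix-valued estimator has *coordinate degree at most $D$* if it can be written as
$$F=\sum_{|I|\le D}F_I\big((x_i)_{i\in I}\big)$$
with square-integrable terms. Each $F_I$ may be an arbitrary measurable function of its samples, and may depend on $\mu$. The class contains all square-integrable U-statistics of order $D$, whatever index functions or truncations they use. When the required moments exist, it also contains all polynomials of degree $D$.

**Theorem 2.** *Let $E_\mu s^2\le4$, $0<\eta\le1/2$ and $D\ge1$. Let the data follow (1) with signal distribution $\mu^\eta$ and $v$ uniform on the sphere. Suppose that*
$$(DL/\eta)^{100}\le\Lambda\le d/4,\qquad n\le N_\mu(d/\Lambda)/\Lambda .$$
*Then every $F$ of coordinate degree at most $D$ satisfies*
$$E\langle F,vv^\top\rangle\le\Lambda^{-1/4}\big(E\|F\|_{\rm Fro}^2\big)^{1/2}.$$
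*In particular, $E\|F-vv^\top\|_{\rm Fro}^2\ge1-\Lambda^{-1/2}$, while $F=0$ has error $1$.*

Now suppose that we see only $\mathbf Ax_i$, for an unknown invertible matrix $\mathbf A$. The index space is spanned by $\mathbf A^{-\top}v$. We whiten the data in a randomized way:

1. Let $\tilde X$ be the $n\times d$ data matrix, and let $U$ be an orthonormal basis of its column space.
2. Let $R=OW^{1/2}$, where $O$ is Haar orthogonal and $W$ is an independent standard $d\times d$ Wishart matrix with $n-1$ degrees of freedom.
3. Run the algorithm on the rows of $Y=UR$, and solve $\tilde X\hat w=Y\hat v$.

**Theorem 3.** *Under the conditions of Theorem 1, assume also that $E_\mu s^2=1$ and $E_\mu s^4\le d$. Then, for every invertible $\mathbf A$, with probability at least $1-1/\Lambda$,*
$$1-\frac{\langle\mathbf A^\top\hat w,v\rangle^2}{\|\mathbf A^\top\hat w\|^2}\le\Lambda^{-1/2}.$$

Theorems 1 and 2 concern the same data distribution and the same function $N_\mu$. For example, fix $\eta>0$ and suppose that $N_\mu(d')=d^{\alpha+o(1)}$ whenever $d'=d^{1+o(1)}$. Then, for every $\delta>0$, the algorithm succeeds with $d^{\alpha+\delta}$ samples, and all estimators of coordinate degree $d^{o(1)}$ fail with $d^{\alpha-\delta}$ samples. The lower bound also applies to unknown $\mathbf A$, since $\mathbf A=I_d$ is allowed.

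Theorem 2 is unconditional within its class, but it is not a bound on all polynomial-time algorithms. Low-degree predictions have known exceptions (Jia and Vijayaraghavan, 2026). Lattice methods, for instance, solve noiseless discrete instances of NGCA (Zadik et al., 2022; Diakonikolas and Kane, 2022), which is a reason to require $\eta>0$. We also do not claim that our algorithm has low coordinate degree.

The proof of Theorem 1 makes the recursion of Section 3.1 rigorous. For Theorem 2, we take a value of $q$ at which the recursion stalls and reveal the signal values of all samples that are large at that scale. Given these samples, $v$ is uniform on a smaller sphere. We then bound the contribution of the other samples by joint cumulants of $v$. The use of cumulants follows Schramm and Wein (2022), and the dual argument follows Sohn and Wein (2025). Conditioning is also used in the bounds of Even et al. (2025). Appendices A–D contain the full proofs.

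## 5 Illustration on Explicit Distributions

**Added Gaussian noise.** Sasaki et al. (2016) test their method after adding noise of variance $\sigma^2$ to the signal. Let $\mu'$ be the distribution of $(s+\sigma\xi)/\sqrt{1+\sigma^2}$. Then $\Gamma_{\mu'}(q,\lambda)=\Gamma_\mu(q/(1+\sigma^2),\lambda)$, and substitution in (3) gives
$$N_{\mu'}(d)\le N_\mu\big((1+\sigma^2)^2d\big).$$
Equality holds if the supremum on the right is attained at some $q\le1/(2+2\sigma^2)$. So, for every signal, the noise costs no more than multiplying the dimension by $(1+\sigma^2)^2$.

**Recovery can be harder than detection.** Fix a bounded distribution $\mu_0$ whose first non-Gaussian moment has order $\ell\ge3$. Fix $1/2<r<1<\kappa$. Let $s=\pm d^{r/2}$ with total probability $d^{-\kappa}$, and let $s\sim\mu_0$ otherwise.

Apply Lemma 1 of Appendix A with $L$ a large multiple of $\log d$. For $d^{-1/2+o(1)}\le q\le1/2$ and $1\le\lambda\le d^{1+o(1)}$, it gives
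$$\Gamma_\mu(q,\lambda)=d^{o(1)}\big(q^\ell+d^{-\kappa}\min\{qd^r,\lambda\}\big).$$
Part (a) of the lemma gives the lower bound. Part (b), with $M=L$, gives the upper bound for $q\le L^{-4}$. For larger $q$ it suffices that $\Gamma_\mu$ is bounded. Hence
$$N_\mu(d)=d^{o(1)}\sup_q\ \min\big\{dq^{2-\ell},\ \max\{d^{1+\kappa-r}q,\ d^\kappa\}\big\}=d^{\alpha+o(1)},$$
where
$$\alpha=\min\Big\{\frac\ell2,\ \max\Big\{\kappa,\ 1+\frac{\ell-2}{\ell-1}(\kappa-r)\Big\}\Big\}.$$
The same exponent holds at every argument $d^{1+o(1)}$. For large $\kappa$ it is the familiar $\ell/2$.

Detection needs at most $d^{\kappa}\log d$ samples. With high probability one of them has $|s|=d^{r/2}$, and its squared norm exceeds $d$ by far more than the null fluctuation $O(\sqrt{d\log n})$. A similar example appears in Diakonikolas et al. (2023).

For $\ell=4$, $r=0.6$ and $\kappa=1.2$, detection is possible with $d^{1.2+o(1)}$ samples, but the recovery threshold of Theorems 1 and 2 is $d^{1.4}$. The bottleneck lies at overlap $d^{-0.2}$. As $\ell\to\infty$ and $r\to1/2$, the difference $\alpha-\kappa$ tends to $1/2$. Thus a lower bound derived from detection can miss the recovery threshold by almost $\sqrt d$.

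## 6 Conclusion

For a scalar signal with bounded second moment, the log-density gradient under Gaussian noise gives both a sufficient sample size for an adaptive polynomial-time algorithm and a necessary one for estimators of low coordinate degree. The necessity requires a small fraction of pure-noise samples, and the two bounds agree up to polylogarithmic factors in $n$ and $d$. We have not treated signals of dimension two or more, for which the overlap is a matrix.

## A Two Lemmas on Log-Density Gradients

The letter $C$ denotes absolute constants that may change from line to line. We choose $C_0$ last, so that $L$ is large compared with all of them. We write $E[X;A]=E[X\mathbf 1_A]$. Norms of matrices and tensors are Frobenius norms.

Let $\bar\xi=E[\xi\mid y]$. Differentiating $p_q$ gives
$$\nu_q(y)=y-\bar\xi/\sqrt{1-q}.\tag{7}$$
Hence $\Gamma_\mu\le C$ and $N_\mu(d)\ge d/C$. By Jensen's inequality, $Ee^{t\bar\xi}\le e^{t^2/2}$. The event $\mathcal E=\{|\xi|\le L,\ |\bar\xi|\le L\}$ therefore fails with probability at most $4e^{-L^2/2}$. On $\mathcal E$,
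$$|y-\sqrt q\,s|\le L,\qquad|\nu_q(y)-y|\le2L.\tag{8}$$

For a threshold $M$, define
$$\varepsilon=P(|s|>M),\quad T=E\big[\min\{qs^2,\lambda\};|s|>M\big],\quad m_j=E\big[H_j(s);|s|\le M\big].$$
We use the standard facts $|H_j(t)|\le(|t|+\sqrt j)^j$ and $E[H_j(y)\mid s]=q^{j/2}H_j(s)$, and Mehler's formula
$$\sum_{j\ge0}\frac{\rho^j}{j!}H_j(s)H_j(t)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho st-\rho^2(s^2+t^2)}{2(1-\rho^2)}.$$
Integrating it over $|s|,|t|\le M$ and using $2st\le s^2+t^2$ gives
$$\sum_{j\ge0}\frac{\rho^jm_j^2}{j!}\le\frac{e^{\rho M^2}}{\sqrt{1-\rho^2}},\qquad0\le\rho<1.\tag{9}$$

**Lemma 1.** *Let $L$ be any integer above an absolute constant, let $\lambda\ge1$, and put $\Delta=\Gamma_\mu(q,\lambda)+\lambda e^{-L}$.*

*(a) If $M=4L/\sqrt q$, then $\varepsilon\le T\le C\Delta$, and $q^jm_j^2\le(C(L+j))^{2j+2}\Delta$ for all $j\ge1$.*

*(b) If $q\le L^{-2}$, $M\le1/(L\sqrt q)$ and $\varepsilon\le1/2$, then*
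$$\Gamma_\mu(q,\lambda)\le C\Big(L^2\varepsilon+T+\sum_{j=1}^Lq^jm_j^2+\lambda e^{-L}\Big).$$

*Proof.* (a) Since $qM^2\ge1$, we have $\varepsilon\le T$. On $\mathcal E\cap\{|s|>M\}$, (8) gives $|\nu_q|\ge\sqrt q|s|/4$. Hence $T\le C\Delta$.

Let $\chi$ equal $1$ on $[-5L,5L]$, vanish outside $[-6L,6L]$, and be linear in between. Put $\psi=H_{j-1}\chi$ and
$$h(y)=y\psi(y)-\psi'(y)=H_j(y)\chi(y)-H_{j-1}(y)\chi'(y).$$
Both $|\psi|$ and $|h|$ are at most $B=(C(L+j))^j$. Integration by parts gives $Eh(y)=E[\nu_q(y)\psi(y)]$. On $\mathcal E\cap\{|y|\le6L\}$ we have $|\nu_q|\le8L\min\{|\nu_q|,1\}$. On $\mathcal E^c$ we use (7) and the Cauchy–Schwarz inequality. Together these give $|Eh(y)|\le CLB\sqrt\Delta$.

Next, $q^{j/2}m_j=E[H_j(y);|s|\le M]$, and $h(y)=H_j(y)$ when $|s|\le M$ and $|\xi|\le L$. Therefore
$$|q^{j/2}m_j-Eh(y)|\le B\varepsilon+CBe^{-L^2/4}.$$
Since $\varepsilon\le\sqrt\varepsilon\le C\sqrt\Delta$, part (a) follows.

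(b) The event $\mathcal E^c$ contributes at most $\lambda e^{-L}$ to $\Gamma_\mu$. On $\mathcal E\cap\{|y|>2L\}$ we have $|s|>M$ and $|\nu_q|\le4\sqrt q|s|$, which contributes at most $16T$.

On the remaining event, $|y|\le2L$ and $|\nu_q|\le4L$. Write $p_q=f\phi+r$, where $\phi$ is the standard normal density and the two terms come from $|s|\le M$ and $|s|>M$. Then $\nu_q=A_1+A_2$, with $A_1=f'\phi/p_q$ and $A_2=(r'+yr)/p_q$. One of the two has modulus at least $|\nu_q|/2$, so
$$\nu_q^2\le4A_1^2+8L|A_2|.$$
Since $\int r=\varepsilon$ and $\int|r'|\le2\varepsilon$, the second term contributes at most $CL^2\varepsilon$.

Mehler's formula with $\rho=\sqrt q$ shows that $f=\sum_jq^{j/2}m_jH_j/j!$, and that $f\ge1/C$ on $[-2L,2L]$. The first term thus contributes at most
$$C\int f'^2\phi=C\sum_{j\ge1}\frac{q^jm_j^2}{(j-1)!}.$$
By (9) with $\rho=4q$, the $j$th summand is at most $Cj4^{-j}$. The terms with $j>L$ therefore total at most $Ce^{-L}$. ∎

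**Lemma 2.** *Let $E_\mu s^2\le4$, and let $\mu'$ be either*

*(i) $\mu^\eta$ with $0\le\eta\le1/2$, or*

*(ii) the distribution of $\theta s$, where $1/2\le\theta\le2$, $E_\mu s^2=1$ and $E_\mu s^4\le d$.*

*If $\Lambda'=\Lambda/L^{18}\ge1$ and $n\ge\Lambda N_\mu(\Lambda d)$, then $n\ge\Lambda'N_{\mu'}(\Lambda'd)$.*

*Proof.* Fix $q\in[(\Lambda'd)^{-1/2},1/2]$. Put $\lambda=\Lambda'dq^2$ and $\Delta=\Gamma_{\mu'}(q,\lambda)+\lambda e^{-L}$. Lemma 1(a) bounds the quantities $T'$ and $m_j'$ of $\mu'$ at $M'=4L/\sqrt q$. We claim that the quantities of $\mu$, at a threshold $M\in[M'/2,2M']$, satisfy
$$\varepsilon\le T\le C\Delta,\qquad q^jm_j^2\le(CL)^{2j+6}\Delta\quad(1\le j\le L).\tag{10}$$

In case (i), take $M=M'$. Then $T\le2T'$ and
$$(1-\eta)m_j=m_j'+\eta E_\gamma[H_j(s);|s|>M].$$
The last expectation has modulus at most $\sqrt{j!}\,e^{-L}$, which proves (10).

In case (ii), take $M=M'/\theta$ and write $t=\theta s$. Then $T\le4T'$ and $m_1=m_1'/\theta$. By the Cauchy–Schwarz inequality,
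$$\big(E[qt^2;|t|>M']\big)^2\le T'\,E\big[qt^2+q^2t^4/\lambda\big]\le C\Delta .$$
Since $\theta^2-1=m_2'+E[t^2-1;|t|>M']$, it follows that $q|\theta-1|\le CL^3\sqrt\Delta$. For $2\le j\le L$ and $|s|\le M$, the mean value theorem gives
$$|H_j(\theta s)-H_j(s)|\le j|\theta-1|\,|s|\,(2|s|+\sqrt L)\,(CL/\sqrt q)^{j-2}.$$
Thus $q^{j/2}|m_j-m_j'|\le(CL)^jq|\theta-1|$, which proves (10).

Chebyshev's inequality gives $\varepsilon\le1/2$, so Lemma 1(b) applies to $\mu$ at $q/L^9$. With (10) it gives $\Gamma_\mu(q/L^9,\lambda)\le CL^2\Delta$. Since $\lambda=\Lambda d(q/L^9)^2$, the hypothesis says that the left side is at least $\Lambda\lambda/n$. Hence $\Gamma_{\mu'}(q,\lambda)\ge\Lambda'\lambda/n$. ∎

## B Proof of Theorem 1

We prove the following statement. Theorem 1 follows by applying it to $\mu^\eta$ and $\Lambda/L^{18}$, using Lemma 2(i).

**Proposition 1.** *Let the signal distribution be $\mu$, with $Es^2\le4$. If $\Lambda\ge L^{20}$ and $n\ge\Lambda N_\mu(\Lambda d)$, then $1-\langle\hat v,v\rangle^2\le2/\Lambda$ with probability at least $1-e^{-L/4}$.*

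The hypothesis implies $n\ge\Lambda^2d/C$. Hence $b\ge n/(2L^4)$, there are enough batches, and $|\mathcal U|\le n$. The first round of Step 3 dominates the cost, which is $O(n^3d)$. We will use the chi-square bound
$$P\big(\,\big|\|g\|^2-d\big|>CL\sqrt d\,\big)\le e^{-L},\qquad g\sim N(0,I_d-vv^\top).\tag{11}$$

### B.1 Part One: Initialization

We show that after Step 2, with probability at least $1-2e^{-L}$, the list contains a vector of overlap at least $L^{-2}d^{-1/2}$. Take $M=d^{1/4}$.

**Step 1.1.** Suppose that $\varepsilon\ge2L/n$. With probability at least $1-e^{-L}$, some sample in the first half has $s^2>\sqrt d$. By (11), the first such sample has overlap at least $1/(CL\sqrt d)$, except with probability $e^{-L}$. This proves the claim in this case.

**Step 1.2.** Suppose that $\varepsilon<2L/n$. At $q=(\Lambda d)^{-1/2}$, the hypothesis gives $\Gamma_\mu(q,1)\ge\Lambda/n$. Here $T\le\varepsilon$, so Lemma 1(b) yields some $j\le L$ with
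$$m_j^2\ge(\Lambda d)^{j/2}/n.\tag{12}$$

Fix this $j$ and one trial. With probability at least $1-2/L^2$, all samples of the trial have $|s|\le M$. Condition on this event. The samples remain independent, with $Es^2\le4$ and $|EH_j(s)|\ge|m_j|$.

Some coordinate vector has overlap at least $1/d$. Consider an update from a vector $u$ of overlap $Q\in[1/d,d^{-1/2}]$. Scaling does not affect the update, so in this step write $b^{-1}\sum_i\psi_ix_i^{(1)}=av+g$ with $g\perp v$. By (4), (6) and (12),
$$(Ea)^2\ge\frac{(\sqrt\Lambda/L)^j}{n}\times\begin{cases}\sqrt d,&j\text{ odd},\\ dQ,&j\text{ even}.\end{cases}$$
In both cases the last factor is at least $dQ$.

Given the $\tau_k$, the factors in (6) are independent. Their second moments give
$$E[\psi^2\mid\tau]\le\prod_{k=2}^j\big(1+\tau_k^2/\sqrt d\big).$$
Let $\zeta_k=\tau_k-s/\sqrt j$. These variables are Gaussian, have variance at most one, and are independent of $s$. Since $s^2\le\sqrt d$, Hölder's inequality gives
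$$E[\psi^2(1+\tau_1^2)]\le E(1+s^2)\;E\prod_{k=1}^j(3+2\zeta_k^2)\le(CL)^j .$$

Put $\sigma^2=10L(CL)^j/b$. By Markov's inequality, with probability at least $1-1/(5L)$, we have $|a-Ea|\le\sigma$ and $\|g\|^2\le d\sigma^2$. Since $\sqrt\Lambda\ge L^{10}$, we also have $(Ea)^2\ge16dQ\sigma^2\ge16\sigma^2$. Thus $a^2/\|g\|^2\ge4Q$, and the new overlap is at least $\min\{2Q,1/2\}$.

A trial therefore reaches overlap $d^{-1/2}$ with probability at least $2/3$. All $L$ independent trials fail with probability at most $3^{-L}$.

### B.2 Part Two: Growth of the Overlap

Condition on everything before a round of Step 3. Let $u\in\mathcal U$ have overlap $Q\ge L^{-2}d^{-1/2}$. Replacing $(v,s)$ by $(-v,-s)$ leaves $\Gamma_\mu$ unchanged, so we may assume $\langle u,v\rangle>0$. Put $q=Q/4$ and $\lambda=\Lambda dq^2\ge1$. By hypothesis,
$$\Gamma_\mu(q,\lambda)\ge\Lambda\lambda/n.\tag{13}$$
We show that, with probability at least $1-Ce^{-L}$, some basis function gives in (5)
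$$a^2\ge a_*^2:=\frac{\Lambda\lambda}{CL^5q}=\frac{\Lambda^2dq}{CL^5}.\tag{14}$$

**Step 2.1.** The two copies have $\tau_1=(s+\zeta)/\sqrt2$ and $\tau_2=(s-\zeta)/\sqrt2$, where $\zeta\sim\gamma$. The projection $t=\langle u,x^{(2)}\rangle$ equals $\sqrt{2q}\,s+\sqrt{1-2q}\,\xi'$, where $\xi'\sim\gamma$. Except with probability $e^{-L}$, every sample of the batch has $|\zeta|\le L$ and $|\xi'|\le L$.

For the analysis, draw an independent $\zeta'\sim\gamma$ and put $y=(t+\zeta')/\sqrt2$. Then $y=\sqrt q\,s+\sqrt{1-q}\,\xi$, where $(\zeta,\xi)$ is Gaussian, independent of $s$, and has covariance $-\sqrt{q/(1-q)}$. By (7),
$$\sqrt{2q}\,E[\tau_1\mid y]=y-\sqrt{1-q}\,\bar\xi-\frac{q}{\sqrt{1-q}}\,\bar\xi=\nu_q(y).$$
Given $t$, the density of $y$ at a point $y_0$ is $\psi_c(t)/\sqrt\pi$, where $c=\sqrt2y_0$. Consequently,
$$\bar\psi:=E\psi_c(t)=\sqrt\pi\,p_q(y_0),\qquad h:=E[\psi_c(t)\tau_1]=\frac{\bar\psi\,\nu_q(y_0)}{\sqrt{2q}}.\tag{15}$$

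The event $\mathcal E^c$ contributes at most $\Lambda\lambda/(3n)$ to the left side of (13). So one of the events $\mathcal E\cap\{|y|\le4L\}$ and $\mathcal E\cap\{|y|>4L\}$ contributes at least that much.

**Step 2.2.** Suppose it is the first event. By (8), the integral of $\nu_q^2p_q$ over $\{|y_0|\le4L,\ |\nu_q(y_0)|\le6L\}$ is at least $\Lambda\lambda/(3n)$. The integrand there is at most $36L^2$. The points of this set at which
$$\nu_q^2p_q\ge\Lambda\lambda/(48Ln)$$
therefore have Lebesgue measure at least $\Lambda/(CL^2n)$. With probability at least $1-e^{-L}$, one of the $n$ centers corresponds to such a point. Fix that center. By (15),
$$b\bar\psi\ge\frac{\Lambda}{CL^7}\ge3L,\qquad\frac{bh^2}{\bar\psi}\ge\frac{\Lambda\lambda}{CL^5q},\qquad|h|\ge\frac1n.\tag{16}$$

Let $V=\psi_c(t)\tau_1\mathbf 1\{|\zeta|\le L,\ |\xi'|\le L\}$. On the indicated event, $|\tau_1|\le C(|t|+L)/\sqrt q$. Since $|c|\le6L$, this gives $V^2\le CL^2\psi_c(t)/q$. By Bernstein's inequality and (16), with probability at least $1-2e^{-L}$,
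$$\Big|\frac1b\sum_iV_i-EV\Big|\le C\sqrt{\frac{L^3\bar\psi}{bq}}+\frac{CL^2}{b\sqrt q}\le\frac{|h|}4 .$$
Also, $|EV-h|\le Ce^{-L^2/4}\le|h|/4$. Chernoff's bound gives
$$\sum_i\psi_c(t_i)^2\le\sum_i\psi_c(t_i)\le2b\bar\psi$$
with probability at least $1-e^{-L}$. Hence $a^2\ge bh^2/(8\bar\psi)$, which proves (14).

**Step 2.3.** Suppose it is the second event. On that event, (8) gives $\sqrt q|s|>3L$ and $|\nu_q|\le2\sqrt q|s|$. Therefore
$$E\big[\min\{qs^2/\lambda,1\};\sqrt q|s|>3L\big]\ge\frac{\Lambda}{12n}.$$
By Chernoff's bound, with probability at least $1-e^{-L}$,
$$\sum_{i:\ \sqrt q|s_i|>3L}s_i^2\ge\frac{\Lambda\lambda}{CL^4q}.$$
Each sample in this sum has $|t_i|>3L$. For every sample with $|t_i|>3L$, both $t_i/(\sqrt{2q}\,s_i)$ and $\sqrt2\,\tau_{1,i}/s_i$ lie in $[1/2,3/2]$. The function $\psi_\infty$ thus gives
$$a^2\ge C^{-1}\sum_{|t_i|>3L}s_i^2,$$
which proves (14).

**Step 2.4.** There are at most $n(n+1)\le e^{L/2}$ candidates $\hat\beta$. With probability at least $1-e^{-L/2}$, all of them have $\big|\|g\|^2-d\big|\le CL\sqrt d$, by (11). Since $a_*^2\ge\Lambda^2\sqrt d/(CL^7)$, the longest candidate has $a^2\ge a_*^2/2$. Its overlap $Q'$ satisfies
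$$\frac{Q'}{1-Q'}\ge\frac{a_*^2}{CLd}\ge\Lambda Q .$$
In particular, $Q'\ge\min\{2Q,1/2\}$. The overlap reaches $1/2$ within $L-1$ rounds, and each later round gives $1-Q'\le2/\Lambda$. The total failure probability is at most $CLe^{-L/2}\le e^{-L/4}$. ∎

## C Proof of Theorem 2

### C.1 Part One: Reduction to Cumulants

**Step 1.1.** By hypothesis, there is $q_1\in[(d/\Lambda)^{-1/2},1/2]$ such that, with $\lambda=dq_1^2/\Lambda\ge1$,
$$\Delta:=\Gamma_\mu(q_1,\lambda)+\lambda e^{-L}\le\frac{3\lambda}{\Lambda n}.\tag{17}$$
We apply Lemma 1(a) at $q_1$, with $M=4L/\sqrt{q_1}$. Put $q=q_1/\sqrt\Lambda$. Then
$$dq^2=\lambda,\qquad q\le\Lambda^{-1/2},\qquad2DM^2\le1/q\le\sqrt d.\tag{18}$$

Mark a sample if it comes from the $\mu$-component of $\mu^\eta$ and has $|s|>M$. Let $\mathcal G$ consist of the marks and the pairs $(s_i,x_i)$ of the marked samples. Let $k$ be the number of marked samples, and let $\mathbf s\in\mathbb R^k$ be their signal values. By Markov's inequality,
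$$P(q_1\|\mathbf s\|^2>\lambda)\le E\sum_{\rm marked}\min\{q_1s_i^2/\lambda,1\}\le\frac{nT}\lambda\le\frac C\Lambda .$$
Outside this event, $k\le\lambda\le d/2$ and $\|\mathbf s\|^2\le dq/\sqrt\Lambda$.

Let $\bar v$ be the projection of $v$ on the span of the marked samples. It is determined by $\mathcal G$, because $\langle v,x_i\rangle=s_i$. If $k=0$, it is zero. Otherwise, let $Z$ be the matrix whose rows are the noise vectors of these samples. Then
$$\|\bar v\|^2=\mathbf s^\top(\mathbf s\mathbf s^\top+ZZ^\top)^{-1}\mathbf s\le\mathbf s^\top(ZZ^\top)^{-1}\mathbf s .$$
The matrix $ZZ^\top$ is Wishart with $d-1$ degrees of freedom. Given $\mathbf s$, the right side is therefore distributed as $\|\mathbf s\|^2/\chi^2_{d-k}$. Hence, with probability at least $1-C/\Lambda$,
$$k\le d/2,\qquad\|\bar v\|^2\le q.\tag{19}$$

Until the last step, we condition on a value of $\mathcal G$ that satisfies (19). The conditional distribution of $v$ is invariant under the rotations that fix the marked samples. So
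$$v=\bar v+\sqrt{1-\|\bar v\|^2}\;\omega,\tag{20}$$
where $\omega$ is uniform on the unit sphere of their orthogonal complement, which has dimension $d'\ge d/2$.

Given $v$, the unmarked samples are independent and follow (1) with some signal distribution $\mu'$. Call their distribution $P_v$. We have $\mu'\ge\eta\gamma$, and $\mu'$ has sub-Gaussian tails. Since $\varepsilon\le1/2$, the coefficients $c_j=E_{\mu'}H_j/\sqrt{j!}$ satisfy
$$c_j^2\le4m_j^2/j!\qquad(j\ge1).\tag{21}$$
The estimator $F$ still has coordinate degree at most $D$ in the unmarked samples.

**Step 1.2.** Define a matrix-valued signed measure $\mathsf K_t$ on $(\mathbb R^d)^t$ by the joint cumulant, over $v$,
$$\mathsf K_t(B_1\times\dots\times B_t)=\operatorname{cum}\big(vv^\top,P_v(B_1),\dots,P_v(B_t)\big).$$
In particular, $\mathsf K_0=Evv^\top$. The measure exists because a cumulant is a finite linear combination of products of moments. Integrating out any one variable gives zero, because one argument of the cumulant becomes constant. For a set $I$ of samples, the moment–cumulant identity reads
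$$E\big[vv^\top P_v^{\otimes I}\big]=\sum_{I'\subseteq I}\mathsf K_{I'}\otimes E\big[P_v^{\otimes(I\setminus I')}\big].\tag{22}$$

Let $\gamma_d=N(0,I_d)$. The normalized Hermite tensor of order $j$ has mean $c_jv^{\otimes j}$ under $P_v$. The Hermite coefficient of $\mathsf K_t$ of multi-degree $\mathbf j=(j_1,\dots,j_t)$ is therefore $c_{j_1}\cdots c_{j_t}\kappa_{\mathbf j}$, where
$$\kappa_{\mathbf j}=\operatorname{cum}\big(v^{\otimes2},v^{\otimes j_1},\dots,v^{\otimes j_t}\big).$$
It vanishes if some $j_i=0$. In Part Two we prove that
$$\Sigma:=\sum_{t=0}^D\Big(\frac n\eta\Big)^t\sum_{j_1,\dots,j_t\ge1}c_{j_1}^2\cdots c_{j_t}^2\,\|\kappa_{\mathbf j}\|^2\le\frac{C(DL)^{16}}{\Lambda}.\tag{23}$$
In particular, for $t\le D$ there is a function $f_t\in L^2(\gamma_d^{\otimes t})$ with these coefficients. The signed measures $f_t\gamma_d^{\otimes t}$ and $\mathsf K_t$ have equal moments and finite exponential moments, so they coincide.

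**Step 1.3.** Since $P_v\ge\eta\gamma_d$, the density $r_v=d\gamma_d/dP_v$ exists and is at most $1/\eta$. Summing over sets of unmarked samples, put
$$G=\sum_{|I'|\le D}G_{I'},\qquad G_{I'}=f_{|I'|}(x_{I'})\prod_{i\in I'}r_v(x_i).$$
Given $v$, the term $G_{I'}$ has mean zero in each of its samples. The terms are therefore orthogonal, and Parseval's identity gives $E\|G\|^2\le\Sigma$.

For the same reason, $E\langle F_I,G_{I'}\rangle=0$ unless $I'\subseteq I$. If $I'\subseteq I$, the factors $r_v$ change the distribution of $x_{I'}$ to the standard Gaussian. So $E\langle F_I,G_{I'}\rangle$ is the integral of $F_I$ against the corresponding term of (22). All these integrals converge absolutely, by the Cauchy–Schwarz inequality. Summing gives
$$E[\langle F,vv^\top\rangle\mid\mathcal G]=E[\langle F,G\rangle\mid\mathcal G]\le\Sigma^{1/2}\,E[\|F\|^2\mid\mathcal G]^{1/2}.\tag{24}$$

### C.2 Part Two: Bounds on the Cumulants

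**Step 2.1.** Let $\mathcal C_r$ be the cumulant tensor of $v$ of order $r$. We claim that
$$\|\mathcal C_r\|^2\le(Cr)^{2r}q^r\lambda^{1-r}\qquad(r\ge1).\tag{25}$$
For $r=1$ this is (19). For $r\ge2$, by (20), it suffices to bound the cumulants of $\omega$. The odd ones vanish.

For a coordinate $\omega_1$ of $\omega$ in its subspace, the function $\Psi(t)=Ee^{t\omega_1}$ solves $\Psi''+(d'-1)\Psi'/t=\Psi$. Writing $\Psi'/\Psi=\sum_{l\ge1}a_lt^{2l-1}$ near zero, we obtain
$$a_1=\frac1{d'},\qquad(d'+2l-2)\,a_l=-\sum_{i=1}^{l-1}a_ia_{l-i}\quad(l\ge2).$$
Comparison with the Catalan recursion gives $|a_l|\le4^l(d')^{1-2l}$.

The cumulant of $\omega$ of order $2l$ is $(2l-1)!\,a_l$ times the symmetrization of $\Pi^{\otimes l}$, where $\Pi$ is the projection on the subspace. Since $\|\Pi\|^2=d'$, its squared norm is at most
$$(Cl)^{4l}(d')^{2-3l}\le(Cr)^{2r}d^{1-r},\qquad r=2l.$$
Finally, $d^{1-r}=q^{2r-2}\lambda^{1-r}\le q^r\lambda^{1-r}$. This proves (25).

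**Step 2.2.** Put $J=3DL$. We first bound the terms of (23) in which every $j_i\le J$.

The tensor $\kappa_{\mathbf j}$ has $S=2+\sum_ij_i$ indices, arranged in $t+1$ groups. We use the formula for cumulants of products (Leonov and Shiryaev, 1959). It states that $\kappa_{\mathbf j}$ is the sum of $\bigotimes_{B\in\mathcal P}\mathcal C_{|B|}$ over the partitions $\mathcal P$ of the indices whose blocks connect all the groups.

A block $B$ reduces the number of connected components by at most $|B|-1$. Each such partition therefore has $\sum_B(|B|-1)\ge t$. There are at most $S^S$ partitions, and $S\le6D^2L$. By (25) and $\lambda\ge1$,
$$\|\kappa_{\mathbf j}\|^2\le(CS^4q)^S\lambda^{-t}\le(Kq)^S\lambda^{-t},\qquad K=C(DL)^8 .$$

By (21) and Lemma 1(a), $c_j^2q_1^j\le(CDL)^{4j}\Delta$ for $j\le J$. With (17), this gives
$$\frac n{\eta\lambda}\sum_{j=1}^Jc_j^2(Kq)^j\le\frac3{\eta\Lambda}\sum_{j\ge1}\Big(\frac{K(CDL)^4}{\sqrt\Lambda}\Big)^j\le\frac12 .$$
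These terms of (23), including $t=0$, thus total at most $(Kq)^2\sum_t2^{-t}\le2K^2/\Lambda$.

**Step 2.3.** Now consider the terms in which some $j_i>J$. Let $v'$ be an independent copy of $v$, and put $\rho=\langle v,v'\rangle$. Then $\|Ev^{\otimes a}\|^2=E\rho^a$.

Expand $\kappa_{\mathbf j}$ into products of moments. The absolute values of the coefficients sum to at most $(t+1)^{2t+2}$. By Hölder's inequality, each product has squared norm at most $E|\rho|^S$. Hence
$$\|\kappa_{\mathbf j}\|^2\le(t+1)^{4t+4}\,E|\rho|^{j_1+\dots+j_t}.$$
Let $\Phi(r)=\sum_{j\ge1}c_j^2r^j$. By (9) and (21), $\Phi(r)\le4e^{rM^2}/\sqrt{1-r^2}$. For fixed $t$, the part of the inner sum in (23) now under consideration is at most
$$(t+1)^{4t+4}\Big(2^{-J}E\big[\Phi(2|\rho|)^t;|\rho|\le\tfrac14\big]+E\big[\Phi(|\rho|)^t;|\rho|>\tfrac14\big]\Big).$$

By (20), $\rho=\|\bar v\|^2+(1-\|\bar v\|^2)\rho_0$, where $\rho_0$ is distributed as $\omega_1$. This variable satisfies $Ee^{a\rho_0}\le e^{a^2/(2d')}$, and its density is at most $\sqrt d\,(1-\rho_0^2)^{(d'-3)/2}$. By (18), the first expectation is at most
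$$C^t\,Ee^{1+\sqrt d\,|\rho_0|}\le C^t.$$
In the second expectation, $|\rho_0|>1/8$ and $1-\rho^2\ge(1-\rho_0^2)/4$. Since $d\ge(DL)^{100}$, it is at most
$$C^te^{\sqrt d}\sqrt d\,(63/64)^{(d'-3-t)/2}\le C^t2^{-J}.$$
The remaining terms of (23) therefore total at most
$$2^{-J}\sum_{t=1}^D\big(Cn(t+1)^8/\eta\big)^t\le D\,e^{DL}\,2^{-3DL}\le1/\Lambda .$$
This proves (23).

**Step 2.4.** When (19) fails, we use $\langle F,vv^\top\rangle\le\|F\|$. Averaging over $\mathcal G$, with (24) and the Cauchy–Schwarz inequality, gives
$$E\langle F,vv^\top\rangle\le\Big(\frac{C(DL)^{16}+C}{\Lambda}\Big)^{1/2}\big(E\|F\|^2\big)^{1/2}\le\Lambda^{-1/4}\big(E\|F\|^2\big)^{1/2}.$$
The bound on the mean squared error follows by expanding the square. ∎

## D Proof of Theorem 3

Write $\tilde X=X\mathbf A^\top$ and $X=\mathbf sv^\top+Z$, where $\mathbf s\in\mathbb R^n$ now holds all the signal values. Recall that $n\ge\Lambda^2d/C$. The distribution $\mu^\eta$ has second moment one and fourth moment at most $d$. By Chebyshev's inequality, $n/2\le\|\mathbf s\|^2\le2n$ except with probability $C/\Lambda^2$. We work on this event.

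**Step 1.** We first find the distribution of $Y$ given $\mathbf s$. Let $\mathbf e=\mathbf s/\|\mathbf s\|$. The column space of $\tilde X$ is spanned by $\mathbf e$ and a uniformly distributed $(d-1)$-dimensional subspace of $\mathbf e^\perp$.

The matrix $R$ has density proportional to $|\det R|^{n-1-d}e^{-\|R\|^2/2}$, which is invariant under left rotations. The choice of $U$ thus does not affect the distribution of $Y$ given the data. We may take $U=(\mathbf e,U_-)$, where $U_-$ is a uniform orthonormal frame in $\mathbf e^\perp$.

Let $r^\top$ be the first row of $R$, and let $R_-$ consist of the other rows. Let $v'$ be the unit normal to the rows of $R_-$ for which $\chi=\langle r,v'\rangle>0$. Since $|\det R|=\chi\det(R_-R_-^\top)^{1/2}$, the density factorizes. Given $v'$, the following three objects are independent:

- $\chi$, which has the chi distribution with $n-d$ degrees of freedom;
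- $r-\chi v'$, which is standard Gaussian on $v'^\perp$;
- $R_-$, viewed as a square matrix on $v'^\perp$, which is invariant under left and right rotations and has a Wishart Gram matrix with $d+(n-1-d)=n-1$ degrees of freedom.

By the polar decomposition of a Gaussian matrix, $U_-R_-$ is standard Gaussian on $\mathbf e^\perp\otimes v'^\perp$. Therefore
$$Y=\mathbf er^\top+U_-R_-=\theta\,\mathbf s\,v'^\top+Z',\qquad\theta=\chi/\|\mathbf s\|.$$
Given $(\mathbf s,\chi,v')$, the rows of $Z'$ are independent $N(0,I_d-v'v'^\top)$ vectors. Moreover, $\mathbf s$, $\chi$ and $v'$ are independent.

**Step 2.** Let $\Lambda''=\Lambda/L^{36}$ and $\delta^2=2/\Lambda''$. For a vector $\mathbf t$ of signal values, let $\varphi(\mathbf t)$ be the probability that the algorithm returns $1-\langle\hat v,v'\rangle^2>\delta^2$. Apply Lemma 2(i), then Lemma 2(ii), and then Proposition 1. For each fixed $\theta_0\in[1/2,2]$, this gives
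$$E\varphi(\theta_0\mathbf s)\le e^{-L/4}.$$

The actual $\theta$ depends on $\mathbf s$. However, the density of $\chi$ is bounded, so the conditional density of $\theta$ is at most $C\sqrt n$. Also, $\theta\in[1/2,2]$ except with probability $C/n$. The algorithm thus fails with probability at most
$$\frac Cn+C\sqrt n\int_{1/2}^2E\varphi(\theta_0\mathbf s)\,d\theta_0\le\frac Cn .$$

**Step 3.** We use the standard bounds on singular values of Gaussian matrices. Except with probability $Ce^{-n/C}$, both $Z$ and $Z'$ have operator norm at most $2\sqrt n$, and $(I_n-\mathbf e\mathbf e^\top)Z$ has smallest singular value at least $\sqrt n/2$ on $v^\perp$.

When the algorithm succeeds, $\|Y\hat v\|\ge\sqrt n/2$, and the component of $Y\hat v$ orthogonal to $\mathbf e$ has norm at most $2\delta\sqrt n$. Write $\mathbf A^\top\hat w=u_0v+u_\perp$ with $u_\perp\perp v$. Then
$$Y\hat v=\tilde X\hat w=u_0\mathbf s+Zu_\perp .$$
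Projecting on $\mathbf e^\perp$ gives $\|u_\perp\|\le4\delta$. The lower bound on $\|Y\hat v\|$ then gives $|u_0|\ge1/C$. The error is therefore at most $C\delta^2\le\Lambda^{-1/2}$, and the failure probabilities sum to at most $1/\Lambda$. ∎
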